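# The data misfit in stationary radiative transfer is equivalent to the $H^{-1/2}$ distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the stationary radiative transfer equation depends weakly continuously on the absorption and scattering rates. We identify the metric behind this continuity. In three dimensions, for regular sources and for measurable rates subject only to pointwise bounds, the parameter-to-solution map is Lipschitz continuous from $H^{-1/2}$ to $L^2$. We prove the reverse estimate, for both rates, when the response to a complete system of sources is recorded by finitely many small detectors without angular resolution. The detectors lie at a positive distance from the medium and cover a set that meets every plane through it. We deduce the tangential cone condition. For small noise and regularization parameter, we also obtain uniqueness of the minimizer of the $H^1$ Tikhonov functional, and convergence of a Gauss–Newton method from a starting value computed from the data. Neither a source condition nor smallness of the rates is assumed.

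## 1. Introduction

Particles in a medium with absorption rate $\mu$ and isotropic scattering rate $\sigma$ have an equilibrium density $\phi(r,s)$ governed by

$$
s\cdot\nabla\phi+(\mu+\sigma)\phi=\sigma\Theta\phi\quad\text{in }\mathcal R\times\mathcal S,\qquad \phi=g\quad\text{on }\Gamma_- .\tag{1.1}
$$

Here $\mathcal R\subset\mathbb R^3$, $\mathcal S$ is the unit sphere, $\Theta\phi=\int_{\mathcal S}\phi\,ds$, and $\Gamma_\pm=\{(r,s)\in\partial\mathcal R\times\mathcal S:\pm s\cdot n>0\}$. One wants to recover $x=(\mu,\sigma)$ from the outflow $B\phi=\int_{s\cdot n>0}\phi\,s\cdot n\,ds$. If $\varphi_j$ is the density produced by the $j$th source and $\Sigma_1,\dots,\Sigma_N\subset\partial\mathcal R$ are the detectors, the data form the matrix

$$
F(x)_{ij}=\int_{\Sigma_i}B\varphi_j\,dr .\tag{1.2}
$$

Egger and Schlottbom [12] studied this problem on the set of all rates that obey given pointwise bounds. They showed that $S:x\mapsto\phi$ is weakly continuous, and their argument, which rests on compactness, gives no modulus. This suggests a question: *which distance between two media does the least-squares misfit measure?* For an orthonormal basis of sources and suitable detectors, our answer is

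$$
c\,\|\tilde x-x\|_{H^{-1/2}}\le\|F(\tilde x)-F(x)\|_{\ell^2}\le C\,\|\tilde x-x\|_{H^{-1/2}}\tag{1.3}
$$

for all admissible $x,\tilde x$. The rates may be large, discontinuous and far from each other.

Let us compare this with earlier work. The full albedo operator determines the coefficients [7]. Bal and Jollivet [4, Thm. 3.4] bounded the $H^{-1/2}$ error of the total attenuation linearly by the error of that operator, and obtained a Hölder estimate for the scattering kernel. They assume continuous coefficients and an attenuation bounded in $H^t$ with $t>3/2$. Bounded coefficients and weaker data norms are treated in [21, 5]. These works allow anisotropic kernels, but they resolve the outflow in position and direction. Angularly averaged, spatially resolved outflow was studied in [19]. If the sources are isotropic as well, the scattering rate is logarithmically unstable [2], and stability deteriorates in optically thick media [2, 9]. For the forward problem, oscillating coefficients have been studied by homogenization [11, 3]. We know of no earlier two-sided estimate for both rates, nor of a stability estimate for them from finitely many averaging detectors.

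The upper bound in (1.3) requires that multiplication by $\Theta\phi$ be bounded on $H^{-1/2}$. The half derivative provided by the averaging lemma does not suffice for this (Section 6.1), and we prove a stronger, scale-invariant estimate. For the lower bound we separate scattered from unscattered particles by means of discontinuous inflow data, an idea that goes back to [1]. We combine it with Novikov's method [23] for the attenuated X-ray transform.

The paper [12] closes by asking whether iterative minimization can be shown to converge without a source condition. Estimate (1.3) leads to a positive answer in our setting. The general idea of deriving rates or local convexity from stability estimates is known; see [6, 22].

Section 2 collects estimates along lines. Section 3 treats continuity and differentiability of $S$, and Section 4 proves (1.3). Section 5 is devoted to minimization, and Section 6 tests the hypotheses on examples.

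## 2. Preliminaries

We make the following standing assumptions.

- **(A1)** $\Omega\subset\mathcal R\subset\mathbb R^3$ are bounded convex domains, $d=\operatorname{diam}\mathcal R$, and $ds$ has total mass one.
- **(A2)** The parameter set $D$ consists of all measurable pairs $x=(\mu,\sigma)$ that vanish outside $\Omega$ and satisfy $0\le\mu\le\bar\mu$, $0\le\sigma\le\bar\sigma$. The bounds $\bar\mu,\bar\sigma>0$ are arbitrary.

We write $a=\mu+\sigma$, $\bar a=\bar\mu+\bar\sigma$ and $\mathcal C(x)=a-\sigma\Theta$. Functions on $\Omega$ are extended by zero, and $\Gamma_\pm$ carry the weight $|s\cdot n|$. Set

$$
\|h\|_*=\|h\|_{H^{-1/2}(\mathbb R^3)},\qquad \|v\|_Z^2=\|v\|_{L^2(\mathcal R\times\mathcal S)}^2+\|v\|_{L^2(\Gamma_+)}^2 .
$$

Constants $c,C>0$ never depend on the particular parameters in $D$.

**Theorem 2.1** ([13]). *Let $x\in D$, $1\le p\le\infty$, $f\in L^p(\mathcal R\times\mathcal S)$ and $g\in L^p(\Gamma_-)$. The problem $s\cdot\nabla\phi+\mathcal C(x)\phi=f$, $\phi|_{\Gamma_-}=g$, has a unique solution. The $L^p$ norms of $\phi$, $s\cdot\nabla\phi$ and $\phi|_{\Gamma_+}$ are at most $C(\|f\|_p+\|g\|_p)$.*

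We denote the solution for $g=0$ by $G_xf$.

Let $\mathcal L$ be the set of oriented lines $\ell=y+\mathbb Rs$, $y\perp s$, with the measure $dy\,ds$. We identify $\Gamma_\pm$ with the lines that meet $\mathcal R$, and functions on $\mathcal L$ with functions of $(r,s)$ that are constant along lines. Fix a ball $\mathcal B$ of radius $d+1$ centered in $\mathcal R$. For $a$ and $f$ supported in $\mathcal B$, define on each line

$$
T_af(t)=\int_{-\infty}^t e^{-\int_\tau^ta}f(\tau)\,d\tau,\qquad X_af=T_af(+\infty),\qquad X=X_0 .
$$

Since $G_xf=T_af+G_x(\sigma\Theta T_af)$, Theorem 2.1 gives

$$
\|G_xf\|_Z\le C\|T_af\|_Z\le C\,\|X|f|\|_{L^2(\mathcal L)}\tag{2.1}
$$

for $f$ vanishing outside $\Omega$. For a source $g:\mathcal L\to[0,1]$, problem (1.1) reads

$$
\phi=g\,e^{-T_0a}+T_aq\tag{2.2}
$$

with $q=\sigma u$ and $u=\Theta\phi$. This formula defines $\phi$ on $\mathbb R^3\times\mathcal S$. Because $T_a\sigma\le T_aa=1-e^{-T_0a}\le1-e^{-\bar ad}$, the Neumann series shows that

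$$
0\le\phi\le1,\qquad e^{-\bar ad}\,\Theta g\le u\le e^{\bar ad}\sup_\Omega\Theta g\quad\text{in }\Omega.\tag{2.3}
$$

For $h\in L^2(\mathbb R^3)$, let $[h]_\ell$ be the $H^{-1}(\mathbb R)$ norm of the restriction of $h$ to $\ell$.

**Lemma 2.2.** *Let $h$ and $a$ be supported in $\mathcal B$, with $0\le a\le\bar a$, and let $|w|+|s\cdot\nabla w|\le W$. On almost every line,*

$$
|X_a(hw)|+\|T_a(hw)\|_{L^2(\ell\cap\mathcal B)}\le CW[h]_\ell,\qquad [h]_\ell\le C\big(|X_ah|+\|T_ah\|_{L^2(\ell\cap\mathcal B)}\big).
$$

*Proof.* Let $\eta$ have norm one in $L^2(\ell\cap\mathcal B)$. Both $X_a(hw)$ and $\int\eta\,T_a(hw)$ are integrals of $h$ against functions which, after a cutoff outside $\mathcal B$, have $H^1(\mathbb R)$ norm at most $CW$. This is the first estimate. For the second, write $\ell\cap\mathcal B=(t_0,t_1)$ and use
$\int h\eta=\eta(t_1)X_ah+\int_{t_0}^{t_1}(a\eta-\eta')T_ah$ for $\eta\in H^1(\mathbb R)$. ∎

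**Lemma 2.3.** *We have $c\|h\|_*^2\le\int_{\mathcal L}[h]_\ell^2\,d\ell\le C\|h\|_*^2$. If $\omega\subset\mathcal S$ is a cap of radius $\rho$, then*

$$
\int_{\{s\in\omega\}}[h]_\ell^2\,d\ell\le C\rho\,\|h\|_*^2 .
$$

*Proof.* By Plancherel's theorem the last integral equals $\int m_\omega|\hat h|^2d\xi$, where $m_\omega(\xi)=\int_\omega(1+(s\cdot\xi)^2)^{-1}ds$. For the whole sphere, $m_{\mathcal S}=\arctan|\xi|/|\xi|$. For a cap, $|\omega\cap\{|s\cdot\xi|\le t\}|\le C\rho\min(\rho,t/|\xi|)$, and hence $m_\omega\le C\rho(1+|\xi|)^{-1}$. ∎

Together the two lemmas give

$$
\|T_a(hw)\|_Z\le CW\|h\|_*\qquad\text{for }h\in L^2(\Omega).\tag{2.4}
$$

Let $a,\tilde a,q,\tilde q:\Omega\to[0,\bar a]$, and define $\phi,\tilde\phi$ by (2.2). Then $\tilde\phi-\phi=T_a(\tilde q-q-(\tilde a-a)\tilde\phi)$ and $(T_{\tilde a}-T_a)q=-T_a((\tilde a-a)T_{\tilde a}q)$. Thus (2.4) yields

$$
\|\tilde\phi-\phi\|_Z\le C(\|\tilde a-a\|_*+\|\tilde q-q\|_*),\qquad \|(X_{\tilde a}-X_a)q\|_{2}\le C\|q\|_\infty\|\tilde a-a\|_* .\tag{2.5}
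$$

We also need a lower bound for $X_a$. The proof uses Novikov's holomorphic integrating factor [23]; see also [24]. We include it because the constant must not depend on any regularity of $a$.

**Lemma 2.4.** *For measurable $a:\Omega\to[0,\bar a]$ and $h\in L^\infty(\Omega)$ we have $\|h\|_*\le C\|X_ah\|_{L^2(\mathcal L)}$, with $C=C(\bar a,d)$.*

*Proof.* We may take $h$ real. Since $|X_{\tilde a}h-X_ah|\le X|\tilde a-a|\,X|h|$, mollification reduces the claim to $a,h\in C_c^\infty(\mathcal B)$.

Fix a plane and identify it with $\mathbb C$. For smooth, compactly supported $k$ and $|\lambda|<1$, set

$$
\mathcal G_\lambda k(z)=\frac1\pi\int_{\mathbb C}\frac{\lambda\,k(z-\zeta)}{\zeta-\lambda^2\bar\zeta}\,d^2\zeta .
$$

This is holomorphic in $\lambda$ and vanishes at $\lambda=0$. For $\lambda=\rho s$, $s=e^{i\theta}$ and $\zeta=s(t+iy)$, the kernel is $\frac\rho\pi\big((1-\rho^2)t+i(1+\rho^2)y\big)^{-1}$. By the Plemelj formula in $y$, $\mathcal G_\lambda k$ extends continuously to $|\lambda|\le1$, uniformly for $k$ bounded in $C^1_c(\mathcal B)$, and

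$$
\mathcal G_sk=T_0k-PXk,\qquad P=\tfrac12(I+i\mathcal H).
$$

Here $\mathcal H$ is the Hilbert transform in the offset $y$, so $P$ is an orthogonal projection in $L^2(dy)$.

Put $w_\lambda=\mathcal G_\lambda a$. Its $z$-derivatives are also continuous up to $|\lambda|=1$. Hence $V_\lambda=e^{-w_\lambda}\mathcal G_\lambda(e^{w_\lambda}h)$ is holomorphic in the disc, continuous on its closure, and zero at $\lambda=0$. Since $PXa$ is constant along lines,

$$
T_ah=V_s+U_s,\qquad U_s=e^{-w_s}P\big(e^{Xa-PXa}X_ah\big).
$$

As a function of $\theta$, $V_s$ has only positive Fourier modes, while $T_ah$ is real. Therefore $\int|T_ah|^2d\theta\le2\int|U_s|^2d\theta$ at every point. Because $\operatorname{Re}PXa=Xa/2$, both exponentials in $U_s$ have modulus at most $e^{Xa/2}\le C$. Integration over the part of the plane in $\mathcal B$ gives

$$
\iint|T_ah|^2\,d^2z\,d\theta\le C\iint|X_ah|^2\,dy\,d\theta .
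$$

Integrating over all planes with the invariant measure, we get $\|T_ah\|_{L^2(\mathcal B\times\mathcal S)}\le C\|X_ah\|_2$. Now apply Lemmas 2.2 and 2.3. ∎

## 3. Estimates for the parameter-to-solution map

In this section, $S(x)$ is the solution of (1.1) for a fixed source $g:\mathcal L\to[0,1]$.

### 3.1. Lipschitz continuity in the weak metric

We call $g$ *regular* if there is $\rho_0\in(0,1]$ such that

$$
\int_{\mathcal S}|g(r,s)-g(\tilde r,s)|\,ds\le C|r-\tilde r|\tag{3.1}
$$

for all $r,\tilde r$ within distance $\rho_0$ of $\Omega$. Lipschitz functions on $\mathcal L$ and functions of $s$ alone are regular. We write $\Delta_zv=v(\cdot+z)-v$ for spatial differences.

**Lemma 3.1.** *Let $g$ be regular, let $a,q:\Omega\to[0,\bar a]$ be measurable, and let $u=\Theta\phi$ with $\phi$ given by (2.2). If $Q$ is a ball of radius $\rho\le\rho_0/12$ whose center $r_0$ is within $\rho_0/2$ of $\Omega$, then*

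$$
\int_Q|\Delta_zu|^2\,dr\le C\rho^3\,(|z|/\rho)^{5/4}\qquad\text{for }|z|\le\rho .\tag{3.2}
$$

*The constant does not depend on $a$, $q$ or $Q$.*

*Proof. Step 1: regularity of $\phi$.* The function $\psi=\Delta_z\phi$ solves

$$
s\cdot\nabla\psi+a\psi=\Delta_zq-\phi(\cdot+z)\,\Delta_za
$$

with incoming value $\Delta_zg$. Along each line, $\phi(\cdot+z)$ and $e^{\pm T_0a}$ are bounded and of bounded variation. Integration by parts in the solution formula gives

$$
|\psi|\le|\Delta_zg|+C\sup_\ell|T_0\Delta_za|+C\sup_\ell|T_0\Delta_zq|,
$$

where the suprema are taken along the line. For bounded $h$ supported in $\mathcal B$, differentiating $(T_0h)^3$ and using Lemma 2.2 shows that $\sup_\ell|T_0h|^3\le C\|h\|_\infty[h]_\ell^2$. With (3.1) we obtain

$$
\int_{4Q\times\mathcal S}|\psi|^3\le C\rho^3|z|+C\rho\int_{\{\ell\cap4Q\ne\emptyset\}}\big([\Delta_za]_\ell^2+[\Delta_zq]_\ell^2\big)\,d\ell .
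$$

Cover $\mathcal S$ by $C\rho^{-2}$ caps $\omega$ of radius $\rho$. The lines that meet $5Q$ with direction in $\omega$ sweep out a subset of $\Omega$ of volume at most $C\rho^2$. Let $a_\omega$ be the restriction of $a$ to this subset. On the lines that meet $4Q$ with direction in $\omega$ we have $\Delta_za=\Delta_za_\omega$. By Lemma 2.3, their contribution to $\int[\Delta_za]_\ell^2\,d\ell$ is at most

$$
C\rho\,\|\Delta_za_\omega\|_*^2\le C\rho|z|\,\|a_\omega\|_2^2\le C\rho^3|z| .
$$

The same holds for $q$. Summing over the caps gives

$$
\int_{4Q\times\mathcal S}|\Delta_z\phi|^3\le C\rho^2|z| .\tag{3.3}
$$

*Step 2: averaging.* Let $\chi$ be smooth, equal to one for $|r|\le2$ and zero for $|r|\ge3$. Put $v(r,s)=\chi(r)\phi(r_0+\rho r,s)$. By (3.3), $\|\Delta_zv\|_2\le C|z|^{1/3}$ for $|z|\le1$. Thus $v$ is bounded in $L^2(\mathcal S;H^{1/4})$. The equation also gives $\|s\cdot\nabla v\|_2\le C$.

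We now use the Fourier argument of [15] with the weight $A=(1+|\xi|)^{1/4}$:

$$
|\Theta\hat v(\xi)|^2\le\int_{\mathcal S}\frac{ds}{A^2+(s\cdot\xi)^2}\ \int_{\mathcal S}\big(A^2+(s\cdot\xi)^2\big)|\hat v|^2\,ds .
$$

The first factor is at most $C(1+|\xi|)^{-5/4}$. Hence $\Theta v$ is bounded in $H^{5/8}$, and $\|\Delta_z\Theta v\|_2^2\le C|z|^{5/4}$. Scaling back gives (3.2). ∎

Morrey conditions such as (3.2) are familiar sufficient conditions for Sobolev multipliers [20]. We give a direct argument.

**Lemma 3.2.** *In the situation of Lemma 3.1, $\|uh\|_*\le C\|h\|_*$ for all $h\in L^2(\Omega)$. If $\inf_\Omega\Theta g>0$, then also $\|h\|_*\le C\|uh\|_*$.*

*Proof.* Multiply $u$ by a Lipschitz cutoff that equals one on $\Omega$ and is supported within $\rho_0/4$ of $\Omega$. The product $U$ is bounded and satisfies (3.2) on every ball of radius at most $\rho_0/12$. By duality, it suffices to show that $\|Uv\|_{H^{1/2}}\le C\|v\|_{H^{1/2}}$. Fix $k_0$ with $2^{-k_0}\le\rho_0/12$, and recall that $\|v\|_{H^{1/2}}^2$ is equivalent to

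$$
\|v\|_2^2+\int_{|z|\le2^{-k_0}}\|\Delta_zv\|_2^2\,|z|^{-4}dz .
$$

For $k\ge k_0$, let $v_k$ be obtained by averaging $v$ over the dyadic cubes of side $2^{-k}$. Set $w_{k_0}=v_{k_0}$ and $w_k=v_k-v_{k-1}$. Jensen's inequality gives $\|v-v_k\|_2^2\le2^{3k}\int_{|z|\le2^{1-k}}\|\Delta_zv\|_2^2dz$, so

$$
\sum_k2^k\big(\|w_k\|_2^2+\|v-v_k\|_2^2\big)\le C\|v\|_{H^{1/2}}^2 .
$$

Since $w_j$ is constant on cubes of side $2^{-j}$, (3.2) implies for $|z|\le2^{-k}$ that

$$
2^{k/2}\|v\Delta_zU\|_2\le C\sum_{j=k_0}^k2^{-(k-j)/8}\,2^{j/2}\|w_j\|_2+C\,2^{k/2}\|v-v_k\|_2 .
$$

By Young's inequality, the right-hand side has $\ell^2$ norm at most $C\|v\|_{H^{1/2}}$. Splitting the $z$-integral into dyadic shells and using $\Delta_z(Uv)=U(\cdot+z)\Delta_zv+v\Delta_zU$ proves the first claim.

If $\inf_\Omega\Theta g>0$, then $u\ge c>0$ on $\Omega$ by (2.2). The same argument applies to $1/\max(U,c)$. ∎

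**Theorem 3.3.** *If $g$ is regular, then $\|S(\tilde x)-S(x)\|_Z\le C\|\tilde x-x\|_*$ for all $x,\tilde x\in D$.*

*Proof.* We have $\tilde\phi-\phi=G_x\big((\tilde\sigma-\sigma)\tilde u-(\tilde a-a)\tilde\phi\big)$. Apply the first inequality of (2.1), then (2.4) and Lemma 3.2. ∎

The norm $\|\cdot\|_*$ metrizes weak convergence in $D$, and $\Omega=\mathcal R$ is allowed here. For regular sources, the theorem therefore quantifies the weak continuity found in [12].

### 3.2. Differentiability in $L^2$

The derivative of $S$ is $S'(x)h=-G_x\mathcal C(h)S(x)$. In [12] it is shown to be Lipschitz continuous from $L^4$ into the $L^2$ graph space of $s\cdot\nabla$. For the norm of $Z$ the exponent can be lowered to $2$. We use the estimates

$$
\|Xp\|_{L^4(\mathcal L)}\le C\|p\|_{L^2(\mathbb R^3)},\qquad\|Xp\|_{L^2(\mathcal L)}\le C\|p\|_{L^{3/2}(\mathbb R^3)} .\tag{3.4}
$$

The first is due to Drury and Christ [10, 8]. The second follows by interpolation with the $L^1$ bound.

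**Theorem 3.4.** *For every source $0\le g\le1$, all $x,\tilde x\in D$ and all $h\in L^2(\Omega)^2$,*

$$
\begin{aligned}
\|S(\tilde x)-S(x)-S'(x)(\tilde x-x)\|_Z&\le C\|\tilde x-x\|_2^2,\\
\|(S'(\tilde x)-S'(x))h\|_Z&\le C\|\tilde x-x\|_2\|h\|_2 .
\end{aligned}
$$

*Proof.* With $k=\tilde x-x$, the two expressions equal

$$
G_x\mathcal C(k)G_x\mathcal C(k)\tilde\phi\qquad\text{and}\qquad G_x\mathcal C(k)G_{\tilde x}\mathcal C(h)\tilde\phi+G_x\mathcal C(h)G_x\mathcal C(k)\tilde\phi .
$$

So it suffices to show that $\|G_x\mathcal C(k)v\|_Z\le C\|k\|_2\|h\|_2$ for $v=G_{x'}\mathcal C(h)\tilde\phi$, any $x'\in D$, and arbitrary bounded $h,k$. The general case follows by density.

We have $|v|\le Xp$ with $p=C(|h|+1_\Omega|\Theta v|)$, and $\|p\|_2\le C\|h\|_2$ by Theorem 2.1. Since $\Theta Xp=\frac1{2\pi}|\cdot|^{-2}*p$, the Hardy–Littlewood–Sobolev inequality gives $\|\Theta Xp\|_6\le C\|h\|_2$. Moreover,

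$$
X|\mathcal C(k)v|\le C\,X|k|\cdot Xp+C\,X\big(|k|\,\Theta Xp\big).
$$

By (3.4) and Hölder's inequality, both terms have $L^2$ norm at most $C\|k\|_2\|h\|_2$. Now use (2.1). ∎

## 4. Stability of the inverse problem

### 4.1. The measurements

From now on, the sources in (1.2) form an orthonormal basis $(b_j)$ of $L^2(\Gamma_-)$, and $\|\cdot\|$ is the Frobenius norm. We add two assumptions.

- **(A3)** $\overline\Omega\subset\mathcal R$, and $\Sigma\subset\partial\mathcal R$ is a relatively open set that meets every plane meeting $\overline\Omega$.
- **(A4)** The detectors $\Sigma_1,\dots,\Sigma_N$ are disjoint, nonempty, relatively open subsets of $\partial\mathcal R$ that cover $\Sigma$ up to a null set. Each has diameter at most $\varepsilon$ and is bounded by finitely many rectifiable curves.

The condition on planes is Tuy's condition from cone-beam tomography [25]. For example, let $\mathcal R$ be the unit ball and $\Omega$ a concentric ball of radius less than $1/\sqrt2$. Then $\Sigma$ may consist of arbitrarily thin bands around two orthogonal great circles.

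Let $E$ and $E_i$ be the sets of lines that enter $\mathcal R$ through $\Sigma$ and $\Sigma_i$. Let $\phi_i$ solve (1.1) with source $g_i=1_{E_i}$, and put $u_i=\Theta\phi_i$ and $q_i=\sigma u_i$. The function $\phi_i(r,-s)$ solves the adjoint problem, so Green's formula gives

$$
F(x)_{ij}=\int_{\Gamma_-}b_j(r,s)\,\phi_i(r,-s)\,|s\cdot n|\,dr\,ds .
$$

By Parseval's identity, we may identify the $i$th row of $F(x)$ isometrically with

$$
F_i(x)=\phi_i|_{\Gamma_+}=g_i\,e^{-Xa}+X_aq_i\in L^2(\mathcal L).\tag{4.1}
$$

Set $\kappa_i=\sup_\Omega\Theta g_i$ and $\rho_0=\min\{1,\frac12\operatorname{dist}(\Omega,\partial\mathcal R)\}$.

**Lemma 4.1.** *Let $\varepsilon\le\rho_0$. Each $g_i$ is regular, and $\inf_\Omega\Theta g_i>0$. With constants independent of the detectors, and for all $h\in L^2(\Omega)$,*

$$
\text{(a) }\sum_i\kappa_i^2\le C\varepsilon^2,\qquad\text{(b) }\int_{E_i}[h]_\ell^2\,d\ell\le C\varepsilon\|h\|_*^2,\qquad\text{(c) }\|h\|_*\le C\|Xh\|_{L^2(E)} .
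$$

*Proof.* Let $r,\tilde r$ be within $\rho_0$ of $\Omega$, with $t=|r-\tilde r|\le\rho_0/4$. Suppose that $g_i(r,s)\ne g_i(\tilde r,s)$. Entry points depend continuously on the line, so some line with direction $s$ through the segment $[r,\tilde r]$ enters through $\partial\Sigma_i$. The line through $r$ then passes within $t$ of $\partial\Sigma_i$. This neighborhood is covered by $O(1/t)$ balls of radius $2t$, each subtending a solid angle $O(t^2)$ at $r$. This proves (3.1).

(a) For $r\in\Omega$,
$$
\Theta g_i(r)=\frac1{4\pi}\int_{\Sigma_i}\frac{(y-r)\cdot n(y)}{|y-r|^3}\,dy,
$$
and convexity gives $(y-r)\cdot n(y)\ge2\rho_0$. So $\Theta g_i$ is comparable to $|\Sigma_i|$ on $\Omega$. This gives positivity and $\sum\kappa_i\le C$. Also $\kappa_i\le C\varepsilon^2$, since $\Sigma_i$ lies in a ball of radius $\varepsilon$.

(b) Choose coordinates $r=(r',r_3)$ with $0\in\Sigma_i$ and $\mathcal R\subset\{r_3>0\}$. Then $2\rho_0\le r_3\le d$ on $\Omega$. A line in $E_i$ that meets $\Omega$ has the form $r'=b+\beta r_3$ with $|\beta|\le C$ and $|b|\le C\varepsilon$. The projective involution $\Phi(r)=(r'/r_3,1/r_3)$ maps it to the line $r'=\beta+br_3$, whose direction lies in a fixed cap of radius $C\varepsilon$.

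For both families of lines, $d\ell$ is comparable to $db\,d\beta$. Invariance of Sobolev spaces under diffeomorphisms gives $[h]_\ell\le C[h\circ\Phi]_{\Phi\ell}$ and $\|h\circ\Phi\|_*\le C\|h\|_*$. Now apply Lemma 2.3.

(c) This is a standard argument. By (A3) and compactness, there is a smooth $\chi:\mathcal L\to[0,1]$, compactly supported in $E$, with the following property: for all $r\in\overline\Omega$ and $\xi\ne0$, some $s\perp\xi$ has $\chi(r,s)>0$. The operator $X^*\chi X$ is pseudodifferential of order $-1$, with principal symbol $c|\xi|^{-1}\int_{\mathcal S\cap\xi^\perp}\chi(r,s)$; see [14]. It is therefore elliptic near $\overline\Omega$. By duality, Lemmas 2.2 and 2.3 show that $X^*$ maps $L^2$ into $H^{1/2}(\mathcal R)$. Hence

$$
\|h\|_*\le C\|Xh\|_{L^2(E)}+C\|h\|_{H^{-1}}
$$

for all $h\in H^{-1/2}$ supported in $\overline\Omega$.

By compactness, the last term can be dropped if $Xh|_E=0$ implies $h=0$. Such an $h$ is smooth by ellipticity, and its integrals over all rays from any $y\in\Sigma$ vanish. Since $\delta'(e\cdot r)$ is homogeneous of degree $-2$, polar coordinates about $y$ give $\int h(r)\,\delta'(e\cdot(r-y))\,dr=0$ for all $e\in\mathcal S$. This is Grangeat's identity [16]. By (A3), the derivative of the Radon transform of $h$ with respect to the offset vanishes on every plane. Thus $h=0$. ∎

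### 4.2. Equivalence of the metrics

**Theorem 4.2.** *Let (A1)–(A3) hold. There is $\varepsilon_0=\varepsilon_0(\mathcal R,\Omega,\Sigma,\bar a)>0$ with the following property. For every family of detectors satisfying (A4) with $\varepsilon\le\varepsilon_0$, there are $c,C>0$ such that*

$$
c\|\tilde x-x\|_*\le\|F(\tilde x)-F(x)\|\le C\|\tilde x-x\|_*\qquad\text{for all }x,\tilde x\in D,\tag{4.2}
$$

$$
c\|h\|_*\le\|F'(x)h\|\le C\|h\|_*\qquad\text{for all }x\in D,\ h\in L^2(\Omega)^2.\tag{4.3}
$$

*Proof.* The upper bound in (4.2) follows from (4.1) and Theorem 3.3. For the lower bound, put $y_i=F_i(\tilde x)-F_i(x)$, $y=(y_i)$ and $k_i=\tilde q_i-q_i$. Then

$$
y_i=g_i\big(e^{-X\tilde a}-e^{-Xa}\big)+X_ak_i+e_i,\qquad e_i=(X_{\tilde a}-X_a)\tilde q_i .\tag{4.4}
$$

By (2.3) and (2.5), $\|e_i\|_2\le C\kappa_i\|\tilde a-a\|_*$. The constants in Steps 1 and 2 do not depend on the detectors.

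*Step 1: the scattering sources.* For bounded $k$ on $\Omega$, Lemmas 2.2 and 4.1(b) give $\|X_ak\|_{L^2(E_i)}^2\le C\varepsilon\|k\|_*^2$. For small $\varepsilon_0$, Lemma 2.4 therefore improves to

$$
\|k\|_*\le C\|X_ak\|_{L^2(\mathcal L\setminus E_i)} .\tag{4.5}
$$

The first term of (4.4) vanishes off $E_i$. Hence

$$
\|k_i\|_*\le C\big(\|y_i\|_2+\kappa_i\|\tilde a-a\|_*\big).\tag{4.6}
$$

*Step 2: the attenuation.* We have $|e^{-X\tilde a}-e^{-Xa}|\ge e^{-\bar ad}|X(\tilde a-a)|$. So (4.4), (2.4) and (4.6) give

$$
\|X(\tilde a-a)\|_{L^2(E_i)}\le C\big(\|y_i\|_2+\kappa_i\|\tilde a-a\|_*\big).
$$

Square, sum over $i$, and use parts (a) and (c) of Lemma 4.1:

$$
\|\tilde a-a\|_*^2\le C\|y\|^2+C\varepsilon^2\|\tilde a-a\|_*^2 .
$$

For small $\varepsilon_0$ the last term is absorbed. With (4.6) we get $\|\tilde a-a\|_*+\|k_1\|_*\le C\|y\|$.

*Step 3: the scattering rate.* By (2.5), $\|\tilde u_1-u_1\|_{L^2(\Omega)}\le C\|y\|$. The identity

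$$
(\tilde\sigma-\sigma)\tilde u_1=k_1-\sigma(\tilde u_1-u_1)
$$

and the second part of Lemma 3.2 give $\|\tilde\sigma-\sigma\|_*\le C\|y\|$. This proves (4.2).

*Step 4: the derivative.* If $x$ keeps a positive distance from the pointwise bounds and $h$ is bounded, apply (4.2) to $x+th$, divide by $t$, and let $t\to0$. Such $x$ and $h$ are dense in $D$ and in $L^2(\Omega)^2$ for the $L^2$ norm. By Theorem 3.4, (4.3) extends to all $x$ and $h$. ∎

### 4.3. The tangential cone condition

Pairing $h$ with an extension of itself to $\mathbb R^3$, and then interpolating, gives

$$
\|h\|_2^2\le C\|h\|_*\|h\|_{H^{1/2}(\Omega)},\qquad\|h\|_2\le C\|h\|_*^{2/3}\|h\|_{H^1(\Omega)}^{1/3}.\tag{4.7}
$$

Theorems 3.4 and 4.2 now yield the following.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, all $x,\tilde x\in D$ with $\tilde x-x\in H^{1/2}(\Omega)^2$ satisfy*

$$
\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le C\,\|\tilde x-x\|_{H^{1/2}(\Omega)}\,\|F(\tilde x)-F(x)\| .
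$$

So the tangential cone condition of [17] holds, with an arbitrarily small constant, in small $H^{1/2}$ balls around every point of $D$.

## 5. Minimization without source conditions

We keep the assumptions of Theorem 4.2 and set $D_1=D\cap H^1(\Omega)^2$. Let $x^\dagger\in D_1$ be the true parameter, $\mathcal M$ the data, and $x_*\in H^1(\Omega)^2$ a prior guess. For an arbitrary $K\ge1$ we assume

$$
\|x^\dagger-x_*\|_{H^1}\le K,\qquad\delta:=\|\mathcal M-F(x^\dagger)\|\le K\sqrt\alpha .\tag{5.1}
$$

Constants may now depend on $K$. As in [12], we minimize

$$
J_\alpha(x)=\|F(x)-\mathcal M\|^2+\alpha\|x-x_*\|_{H^1}^2\quad\text{over }D_1 .
$$

With $|h|_\alpha^2=\|h\|_*^2+\alpha\|h\|_{H^1}^2$, estimate (4.7) gives

$$
\|h\|_2\le C\alpha^{-1/6}|h|_\alpha .\tag{5.2}
$$

### 5.1. The Gauss–Newton iteration

For $\alpha_0>0$ put $\alpha_n=\max\{2^{-n}\alpha_0,\alpha\}$ and

$$
x_{n+1}=\operatorname*{argmin}_{x\in D_1}\ \|F(x_n)+F'(x_n)(x-x_n)-\mathcal M\|^2+\alpha_n\|x-x_*\|_{H^1}^2 .\tag{5.3}
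$$

Each step is a strictly convex quadratic problem. We impose the constraint within the step, as in [18], whereas [12] projects afterwards. The two steps agree whenever the unconstrained minimizer is admissible.

**Theorem 5.1.** *There is $\bar\alpha>0$ such that the following holds. Let $0\le\alpha\le\alpha_0\le\bar\alpha$, assume (5.1), and let $x_0\in D$ satisfy*

$$
\|x_0-x^\dagger\|_2\le\alpha_0^{1/4}.\tag{5.4}
$$

1. *For all $n\ge0$, $\|x_{n+1}-x^\dagger\|_*\le C\alpha_n^{1/2}$ and $\|x_{n+1}-x^\dagger\|_2\le C\alpha_n^{1/3}$.*
2. *If $\alpha=0$, then $x_n\to x^\dagger$ in $H^1$.*
3. *If $\alpha>0$, then $J_\alpha$ has exactly one global minimizer $x_\alpha$. As soon as $\alpha_{n-1}=\alpha$,*
$$
|x_{n+1}-x_\alpha|_\alpha\le C\alpha^{1/6}|x_n-x_\alpha|_\alpha\le\tfrac12|x_n-x_\alpha|_\alpha .
$$

*Proof.* Write $e_n=x_n-x^\dagger$, $A_n=F'(x_n)$ and $z_n=F(x_n)-A_ne_n-\mathcal M$. Theorem 3.4 gives $\|z_n\|\le\delta+C\|e_n\|_2^2$. Comparing $x_{n+1}$ with $x^\dagger$ in (5.3), we find

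$$
\|A_ne_{n+1}+z_n\|^2+\alpha_n\|x_{n+1}-x_*\|_{H^1}^2\le\|z_n\|^2+\alpha_n\|x^\dagger-x_*\|_{H^1}^2 .\tag{5.5}
$$

Suppose that $\|e_n\|_2\le\alpha_n^{1/4}$. Then $\|z_n\|\le C\sqrt{\alpha_n}$, and (5.5) and (4.3) give $|e_{n+1}|_{\alpha_n}\le C\sqrt{\alpha_n}$. By (5.2), $\|e_{n+1}\|_2\le C\alpha_n^{1/3}$, which is at most $\alpha_{n+1}^{1/4}$ if $\bar\alpha$ is small. The first assertion follows by induction.

If $\alpha=0$, then $\delta=0$ and $\|z_n\|^2/\alpha_n\le C\alpha_n^{1/3}\to0$. So (5.5) gives $\limsup\|x_n-x_*\|_{H^1}\le\|x^\dagger-x_*\|_{H^1}$. Together with $x_n\to x^\dagger$ in $L^2$, this implies convergence in $H^1$.

Let $\alpha>0$. A minimizer $x_\alpha$ exists by the direct method; fix any one. Put $\varrho=F(x_\alpha)-\mathcal M$. From $J_\alpha(x_\alpha)\le J_\alpha(x^\dagger)\le2K^2\alpha$ and (4.2) we get $\|\varrho\|+|x_\alpha-x^\dagger|_\alpha\le C\sqrt\alpha$. Hence $h_n=x_n-x_\alpha$ satisfies $|h_n|_\alpha\le C\sqrt\alpha$ once $\alpha_{n-1}=\alpha$.

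With $p_n=F(x_n)-A_nh_n-F(x_\alpha)$, the optimality conditions for $x_\alpha$ and $x_{n+1}$ give

$$
\begin{aligned}
\langle\varrho,F'(x_\alpha)h_{n+1}\rangle+\alpha\langle x_\alpha-x_*,h_{n+1}\rangle_{H^1}&\ge0,\\
\langle\varrho+p_n+A_nh_{n+1},A_nh_{n+1}\rangle+\alpha\langle x_{n+1}-x_*,h_{n+1}\rangle_{H^1}&\le0 .
\end{aligned}
$$

Subtract, and use (4.3) and Theorem 3.4:

$$
c\,|h_{n+1}|_\alpha^2\le C\|h_n\|_2^2\,|h_{n+1}|_\alpha+C\|\varrho\|\,\|h_n\|_2\|h_{n+1}\|_2 .
$$

By (5.2),
$$
|h_{n+1}|_\alpha\le C\alpha^{-1/3}\big(|h_n|_\alpha+\|\varrho\|\big)|h_n|_\alpha\le C\alpha^{1/6}|h_n|_\alpha .
$$
For small $\bar\alpha$ the factor is at most $1/2$. The sequence $(x_n)$ thus converges to every minimizer, so there is only one. ∎

In [12], the source condition serves to make the residual of order $\alpha$. Here a residual that is small compared with $\alpha^{1/3}$ is enough, and the order $\alpha^{1/2}$ is automatic.

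### 5.2. Computing a starting value

The proof of Theorem 4.2 can be turned into an algorithm that achieves (5.4). Regard the rows $\mathcal M_i$ as functions on $\mathcal L$, as in (4.1). Put

$$
\bar q_i=\bar\sigma\min\{1,e^{\bar ad}\kappa_i\},\qquad\Lambda(t)=-\log\max\{t,e^{-\bar ad}\}.
$$

Starting from $a^0=0$, define functions on $\Omega$ by

$$
\begin{aligned}
q_i^k&=\operatorname*{argmin}_{0\le q\le\bar q_i}\|X_{a^k}q-\mathcal M_i\|_{L^2(\mathcal L\setminus E_i)}^2,\\
a^{k+1}&=\operatorname*{argmin}_{0\le a\le\bar a}\sum_i\|Xa-\Lambda(\mathcal M_i-X_{a^k}q_i^k)\|_{L^2(E_i)}^2 .
\end{aligned}
$$

The minimizers exist by weak compactness, and they are unique by (4.5) and Lemma 4.1(c). Stop at the first $k$ with $2^{-k}\le\sqrt{\alpha_0}$. Set $u^k=\Theta(g_1e^{-T_0a^k}+T_{a^k}q_1^k)$ and

$$
x_0=\operatorname*{argmin}_{x\in D_1}\ \|\mu+\sigma-a^k\|_*^2+\|\sigma u^k-q_1^k\|_*^2+\alpha_0\|x-x_*\|_{H^1}^2 .\tag{5.6}
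$$

**Theorem 5.2.** *If $\varepsilon_0$ and then $\bar\alpha$ are chosen small enough, and if (5.1) holds with $\alpha\le\alpha_0\le\bar\alpha$, then $x_0$ satisfies (5.4).*

*Proof.* Let $\delta_i=\|\mathcal M_i-F_i(x^\dagger)\|_2$ and $\gamma_i=\delta_i+\kappa_i\|a^k-a^\dagger\|_*$. By (2.3), $q_i^\dagger$ is admissible in the first problem. By (2.5), its residual is at most $C\gamma_i$. Minimality and (4.5) give $\|q_i^k-q_i^\dagger\|_*\le C\gamma_i$. Consequently,

$$
\|\mathcal M_i-X_{a^k}q_i^k-e^{-Xa^\dagger}\|_{L^2(E_i)}\le C\gamma_i .
$$

The function $\Lambda$ is Lipschitz, and $\Lambda(e^{-Xa^\dagger})=Xa^\dagger$. Minimality of $a^{k+1}$ and Lemma 4.1 therefore yield

$$
\|a^{k+1}-a^\dagger\|_*\le C\delta+C\varepsilon\|a^k-a^\dagger\|_* ,
$$

with $C$ independent of the detectors. Choose $\varepsilon_0$ with $C\varepsilon_0\le1/2$. At the stopping index, using (2.5) once more,

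$$
\|a^k-a^\dagger\|_*+\|q_1^k-q_1^\dagger\|_*+\|u^k-u_1^\dagger\|_{L^2(\Omega)}\le C(\delta+2^{-k})\le C\sqrt{\alpha_0}.
$$

So the functional in (5.6) is at most $C\alpha_0$ at $x^\dagger$, and hence at $x_0$. Lemma 3.2, applied to $u^k$, gives $|x_0-x^\dagger|_{\alpha_0}\le C\sqrt{\alpha_0}$. By (5.2), $\|x_0-x^\dagger\|_2\le C\alpha_0^{1/3}\le\alpha_0^{1/4}$. ∎

The global minimizer of $J_\alpha$ is thus the limit of solutions of convex quadratic problems, and the prior $x_*$ need not be close to $x^\dagger$.

## 6. Examples

We assume $0\in\Omega$ and write $r=(r',r_3)$.

### 6.1. Regularity of the source

*Theorem 3.3 fails for some continuous source $0\le g\le1$.*

Suppose that it held for each such $g$. The argument of Step 4 in Theorem 4.2 would give $\|S'(0)h\|_Z\le C_g\|h\|_*$. The outflow of $S'(0)(0,h)$ is $X(h\,\Theta g)-gXh$. So (2.4) and Lemma 2.4 would give $\|h\,\Theta g\|_*\le C_g\|h\|_*$. By linearity and the uniform boundedness principle,

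$$
\|h\,\Theta g\|_*\le C\|g\|_\infty\|h\|_*
$$

would hold for all complex $h\in L^\infty(\Omega)$ and all bounded continuous $g:\mathcal L\to\mathbb C$.

Take $g=\zeta(s)e^{i\lambda(r_1-r_3s_1/s_3)}$, where $\zeta\ge0$ is a bump function near $(0,0,1)$. Then $\Theta g=e^{i\lambda r_1}\Psi(\lambda r_3)$, with $\Psi$ smooth and $\Psi(0)>0$. Take $h=\chi(r')e^{-i\lambda r_1}\vartheta(\lambda r_3)$, with test functions $\chi\ne0$ and $\vartheta$ of small support such that $\int\vartheta\Psi\ne0$. Plancherel's theorem gives

$$
\|h\|_*^2\le C\lambda^{-2},\qquad\|h\,\Theta g\|_*^2\ge c\lambda^{-2}\log\lambda .
$$

This is a contradiction as $\lambda\to\infty$.

### 6.2. Position and size of the detectors

*If a plane meets $\Omega$ but misses the closures of all detectors, no Hölder stability estimate holds.*

Let the plane be $r_3=0$. Take $x=(\bar\mu/2,0)$ and $\tilde x=x+(h,0)$, where $h=\chi(r)\cos\lambda r_3$ and $\chi$ is a bump function of small height and support around $0$. All lines from the detectors to the support of $\chi$ have $|s_3|\ge c$. On these lines $Xh=O(\lambda^{-m})$ for every $m$. So $\|F(\tilde x)-F(x)\|=O(\lambda^{-m})$, while $\|h\|_*\ge c\lambda^{-1/2}$.

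Some restriction on the size of the detectors is needed as well. If $\Sigma_1=\partial\mathcal R$ and $\mu=0$, then $\phi_1=1$ in $\mathcal R\times\mathcal S$ for every $\sigma$.

### 6.3. The exponent in the cone condition

*In Corollary 4.3, $H^{1/2}$ cannot be replaced by $H^\gamma$ with $0\le\gamma<1/2$.*

Take $x$ and $\tilde x$ as in Section 6.2, but with $h=\chi(r')\vartheta(r_3/t)$. Here $\chi\ge0$ is a small bump function with $\chi(0)>0$, and $\vartheta$ is an odd test function that equals one on $[1,2]$. Then $\|h\|_{H^\gamma}\le Ct^{1/2-\gamma}\to0$ as $t\to0$. Since $\hat\vartheta(0)=0$, we also have $\|h\|_*\le Ct$, and so $\|F(\tilde x)-F(x)\|\le Ct$.

The linearization error has the components $g_ie^{-X\mu}(e^{-Xh}-1+Xh)$. By (A3), some line in the plane $r_3=0$ passes through $0$ and enters through $\Sigma$. The nearby lines that stay in the slab $t<r_3<2t$ while crossing $\mathcal R$ have measure at least $ct^2$, and $Xh\ge c$ on them. The linearization error is therefore at least $ct\ge c\|F(\tilde x)-F(x)\|$.

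## 7. Conclusions

For finitely many small averaging detectors and a complete system of sources, the data misfit is equivalent to the $H^{-1/2}$ distance of the absorption and scattering rates. Recovering both rates is then exactly as ill-posed, on the Sobolev scale, as inverting the X-ray transform. The main analytical step was to show that the angular mean of the density is a multiplier on $H^{-1/2}$, uniformly over measurable media. Together with a quadratic remainder estimate in $L^2$, the equivalence replaces both the source condition and the good initial guess in the analysis of the Gauss–Newton method.

The admissible detector size and the constants in our proofs deteriorate exponentially with the optical thickness $\bar ad$, so the results do not by themselves explain computations in the diffusive regime. The lower bound also uses the gap between the medium and the detectors. We do not know whether it remains true for $\Omega=\mathcal R$.
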